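# Principal stratification analysis with unmeasured covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal score methods estimate causal effects within principal strata by weighting on covariates. They rest on principal ignorability, which can fail when one covariate goes unmeasured, and the usual advice is to collect more covariates. We determine exactly what this advice is worth when the unmeasured covariates are a random subset of a pool whose joint distribution with the strata is arbitrary. Using balance checks and no outcome data, we construct weights that balance the unmeasured covariates along with the measured ones, including their interactions. No other weights have a smaller worst-case probability of failure. When the outcome is exchangeable with $m-1$ covariates, we obtain the exact minimax error for every principal causal effect and every $m$. It is given by the trimming bound for an average of $m$ fair signs, and has order $m^{-1/2}$. We need no ignorability given the measured covariates, exclusion restriction, principal score model or overlap condition. Randomization is essential: in an observational study the minimax error, which we also find exactly, need not decrease with $m$. The method matters too, since the true principal score given all measured covariates can leave a bias that does not vanish. We also give finite-sample guarantees and a version without monotonicity.

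**Keywords:** Covariate balance; Covariate sampling; Minimax risk; Principal ignorability; Principal score; Truncation by death; Unmeasured confounding.

## 1. Intermediate Variables and Unmeasured Covariates

Noncompliance, truncation by death and surrogate evaluation all lead to causal effects within principal strata, the subgroups defined by the two potential values of an intermediate variable (Frangakis and Rubin 2002). An observed group may mix two strata, so randomization and monotonicity yield only trimming bounds for these effects (Zhang and Rubin 2003; Lee 2009). Point identification usually comes from an exclusion restriction (Angrist et al. 1996), from auxiliary variables with special roles (Jiang and Ding 2021), or from principal ignorability (Jo and Stuart 2009). The last assumption says that the two strata in an observed group have the same mean outcome given the measured covariates.

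Ding and Lu (2017) built a general theory on principal ignorability. They called an experiment with an intermediate variable a *semi-observational study*, weighted the observed groups by principal scores, and used balance checks to choose the score model before seeing any outcomes. They recommended collecting rich covariates to make the assumption more plausible. Later work supplied multiply robust estimators under the assumption (Jiang et al. 2022) and sharp bounds under violations of a specified size (Chen et al. 2026; Park et al. 2026). These results do not say whether more covariates bring the analysis closer to the truth, or how many are needed. The analogy with observational studies is discouraging, because propensity scores are guaranteed to balance only what was measured.

We show that the analogy breaks down at this point. Some assumption must link measured and unmeasured covariates. Following Altonji et al. (2005), we suppose that chance determines which $\ell$ of $m$ variables go unmeasured. We leave the joint distribution of the variables and the strata unrestricted, and obtain three main results.

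1. A sequence of balance checks produces weights that balance all $m$ variables and their interactions of order $r$. Its failure probability is exactly minimax at every tolerance (Theorem 1). For outcome regressions built from such interactions, the best attainable error for a principal causal effect has order $\min\{1,(r\ell/m)^{1/2}\}$ (Corollary 1).
2. If the outcome is exchangeable with the covariates, the minimax error of each principal causal effect has a closed form for every $m$ (Theorem 3). For monotone outcome regressions and $n$ units per arm, the minimax rate is $m^{-1/2}+n^{-1/2}$ (Theorem 5).
3. In an observational study, the minimax error tends to zero if and only if the bound on the divergence between the treatment groups is $o(m)$ (Theorem 4). In a semi-observational study, randomization and monotonicity bound the relevant divergence by a constant.

The closest causal results concern other designs. Altonji et al. (2005) and Diegert et al. (2026) used covariate sampling to study sensitivity parameters in parametric regressions. Chen (2023) analysed synthetic control as online learning under random treatment timing. His bounds depend on the number of units and are relative to the best weighting, whose error is left unspecified. Athey and Imbens (2025) proved consistency in a nonparametric factor model under smoothness and latent overlap.

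Our tools come from learning theory. The potential in Lemma A.2 is of the binomial-weights type (Freund 1995; Cesa-Bianchi et al. 1996; Luo and Schapire 2014). Repeated correction of a failed test underlies the regularity theorem of Trevisan et al. (2009) and multicalibration (Hébert-Johnson et al. 2018). Lemma A.3 is a stable compression argument (Bousquet et al. 2020), and the random stopping in Theorem 3 follows Helmbold and Warmuth (1995). Our contribution is to show that these ideas can replace principal ignorability, and to find the exact limits of doing so.

Section 2 states the assumptions. Section 3 constructs the weights, and Section 4 applies them to causal effects. Section 5 treats finite samples, and Section 6 relaxes two assumptions. Section 7 gives numerical values and Section 8 discusses limitations. All proofs are in the supplementary material.

## 2. Principal Strata and Sampled Covariates

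Let $Z$ be a binary treatment, $S(z)$ the potential values of a binary intermediate variable, and $Y(z)\in[-1,1]$ the potential outcomes. We set $Y(z)=0$ where it is undefined. The principal stratum $U=\{S(1),S(0)\}$ takes the values $(1,1),(1,0),(0,1),(0,0)$, written $ss,s\bar s,\bar ss,\bar s\bar s$. The targets are

$$ACE_u=E\{Y(1)-Y(0)\mid U=u\}.$$

Let $W=(W_1,\dots,W_m)$ be a pool of real-valued variables unaffected by the treatment.

**Assumption 1** (Randomization). $Z$ is independent of $\{U,W,Y(1),Y(0)\}$.

**Assumption 2** (Monotonicity). $S(1)\ge S(0)$.

Write $p_z=\Pr\{S(z)=1\}$ and $\pi_u=\Pr(U=u)$. One-sided noncompliance is the case $p_0=0$. Fix an arm $z$ and a stratum $u$ with $\pi_u>0$. Let $A=\{U=u\}$, let $C=C_{z,u}$ be the event that $S(z)$ takes the value it has in stratum $u$, and put $q=q_{z,u}=\Pr(A\mid C)$. Then

$$q_{1,ss}=1-q_{1,s\bar s}=\frac{p_0}{p_1},\qquad q_{0,\bar s\bar s}=1-q_{0,s\bar s}=\frac{1-p_1}{1-p_0},\qquad q_{0,ss}=q_{1,\bar s\bar s}=1.$$

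We call the group $C$ *mixed* if $q<1$, and we consider strata that lie in at least one mixed group.

Let $X$ denote the measured part of $W$. Arm $z$ reveals the distribution of $\{X,Y(z)\}$ given $C$. The distribution of $X$ given $A$ is also identified (Abadie 2003; Ding and Lu 2017), because for $h=h(X)$,

$$\theta(h)\equiv E(1_Ah)=\begin{cases}E(Sh\mid Z=0),&u=ss,\\ E\{(1-S)h\mid Z=1\},&u=\bar s\bar s,\\ E(Sh\mid Z=1)-E(Sh\mid Z=0),&u=s\bar s.\end{cases}\tag{1}$$

**Assumption 3** (Covariate Sampling). The distribution of $(U,W)$ is fixed and arbitrary. The set $L$ of unmeasured indices is a simple random sample of size $\ell\ge1$ from $\{1,\dots,m\}$. It is drawn once for the study, independently of the units' values of $(Z,U,W)$. We measure $X=(W_j:j\notin L)$.

The assumption says that the measurement process does not single out the variables that predict the strata. We allow the distribution of the potential outcomes given $(U,W)$ to depend on $L$ in any way. In particular, the outcome may be driven entirely by the unmeasured variables. Assumption 1 and the next two assumptions are understood given $L$.

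Our balancing theorem needs no assumption on the outcome. For causal effects we use one of the following. Let $\mathcal H_r$ be the class of measurable functions of $W$ that take values in $[-1,1]$ and depend on at most $r$ coordinates, where $1\le r\le m$.

**Assumption 4** (Pool Ignorability). On each mixed group, $E\{Y(z)\mid U,W\}=\sum_i\beta_ih_i(W)$, where $h_i\in\mathcal H_r$ and $\sum_i|\beta_i|\le B$.

**Assumption 5** (Exchangeable Outcome). There is one unmeasured index, $L=\{J\}$. On each mixed group, $E\{Y(z)\mid U,W\}=g(W_J)$ for some unknown function $g$.

The regression functions may differ between groups. Neither assumption implies principal ignorability given $X$.

**Example 1** (Omitted confounders). Principal ignorability holds given a long list of baseline variables, a few of which are not recorded. Assumption 4 allows these few to have large effects on the outcome and to interact with the recorded ones.

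**Example 2** (Latent traits). Let $W_j=f(\omega,\nu_j,\epsilon_j)$, where the trait $\omega$ is related to $U$ in any way. The loadings $\nu_j$ are exchangeable and shared by all units. The errors $\epsilon_j$ are independent and identically distributed, and independent of $(U,\omega)$. Suppose that one of these variables is the potential outcome in a mixed group and the others are covariates. Conditioning on the unordered set of loadings gives Assumptions 3 and 5 for that group. Neither $f$ nor the dimension of $\omega$ is restricted.

**Example 3** (Random launch date). Under one-sided noncompliance, let $W_j$ be the control potential outcome in period $j$. The experimenter launches the trial in a uniformly chosen period $J$ and studies the outcome in that period. If there is no anticipation and compliance status does not depend on the launch date, the design supplies the randomness of $J$. Only earlier periods are measured, which will suffice for Theorem 3.

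## 3. Balancing Unmeasured Covariates

### 3.1 Trimming Constants and Binomial Scores

Until Section 5 we treat the distribution of the observed data as known. Fix a stratum $A$ in a mixed group $C$. The imbalance of a function $h(W)$ under a weight $w$ is

$$\Delta(w,h)=E(h\mid A)-E(wh\mid C).$$

For an index set $D$, let $\Delta_D(w)$ be the largest imbalance over functions of $W_D$ with values in $[-1,1]$. It is attained by

$$h_D=\operatorname{sign}E(1_A/q-w\mid W_D,C).$$

Put $\Delta(w)=\max_{|D|\le r}\Delta_D(w)$. The maximum includes sets that contain unmeasured variables. It also includes the empty set, which controls $|E(w\mid C)-1|$. We call $D$ *measured* if it avoids $L$. For a measured $D$ and a weight $w(X)$, equation (1) identifies both $\Delta_D(w)$ and $h_D$.

Let $R_k$ be a sum of $k$ independent fair signs, with $R_0=0$. For $0<q\le1$, let $\tau_k$ be the smallest point in the support of $R_k$ with $\Pr(R_k>\tau_k)\le q$. Define

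$$T_k(q)=\frac{q\tau_k+E(R_k-\tau_k)_+}{kq}.\tag{2}$$

This is the mean of the upper fraction $q$ of the distribution of $R_k/k$, that is, its upper trimming bound. It is nonincreasing in $k$, with $T_1(q)=\min\{1,(1-q)/q\}$ and $T_k(1)=0$. Moreover,

$$T_k(q)\le\Big\{\frac{2\log(1/q)}{k}\Big\}^{1/2},\qquad k^{1/2}\,T_k(q)\to\lambda(q)\equiv\frac{\varphi\{\Phi^{-1}(q)\}}{q},\tag{3}$$

where $\varphi$ and $\Phi$ are the standard Normal density and distribution function.

For $1\le t\le K$, define the *binomial score*

$$b_{K,t}(x)=\Pr(x+R_{K-t}+\zeta>\tau_K),$$

where $\zeta$ is uniform on $[-1,1]$ and independent of $R_{K-t}$. It is a discrete analogue of a probit link.

**Balancing procedure.** Fix an integer $K\ge1$ and an ordering of the sets $D$ with $|D|\le r$. The ordering must not depend on $L$. Start with $I_0=0$, and for $t=1,\dots,K$ do the following.

1. Set $w=b_{K,t}(I_{t-1})/q$.
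2. If $\Delta_D(w)\le T_K(q)$ for every measured $D$, stop and return $w$.
3. Otherwise take the first measured $D$ that fails, and make the correction $I_t=I_{t-1}+h_D$.

The procedure uses no outcomes. Like a principal score weight, its output is a probability divided by $q$.

### 3.2 An Exact Balancing Property

The probability that $L$ meets a given set of $\min(rk,m)$ indices is

$$\alpha(k)=1-\binom{(m-rk)_+}{\ell}\Big/\binom m\ell,\qquad\text{and}\qquad 1-e^{-kr\ell/m}\le\alpha(k)\le \frac{kr\ell}{m}.\tag{4}$$

**Theorem 1.** Suppose that Assumptions 1–3 hold. Fix $\delta>0$, and let $k$ be the number of integers $j\ge1$ with $T_j(q)>\delta$.

(a) The procedure with $K=k+1$ stops after at most $k$ corrections. For every distribution of $(U,W)$, its weights satisfy

$$\Pr\{\Delta(w)>\delta\}\le\alpha(k).$$

(b) There is a distribution of $(U,W)$ with the given stratum proportions under which $\Pr\{\Delta(w)>\delta\}\ge\alpha(k)$ for every choice of integrable weights $w(X)$. This holds even for signed weights chosen with knowledge of that distribution.

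The probabilities refer to the draw of $L$. By (3), $k\le2\log(1/q)/\delta^2$, and $k\sim\lambda(q)^2/\delta^2$ as $\delta\to0$. Thus a bounded number of corrections balances a pool of any size, under any dependence. Failure requires that one of the few variables used in those corrections be unmeasured.

### 3.3 Exact Principal Scores

Ding and Lu (2017) weight by $\Pr(A\mid X,C)/q$, which balances every function of $X$ exactly. They also suggest enlarging the score model when a balance check fails. These two ideas behave very differently on unmeasured covariates.

To formalize the second, start with $M=\emptyset$ and use the weight $\Pr(A\mid W_M,C)/q$. Add to $M$ the first measured set $D$ with $\Delta_D(w)>\delta$, and repeat until there is none. We call this *forward selection*.

**Proposition 1.** Suppose that Assumptions 1–3 hold.

(a) Forward selection satisfies $\Pr\{\Delta(w)>\delta\}\le\alpha(k^*)$, for an integer $k^*\le(1-q)/(q\delta^2)$ depending only on $(q,\delta)$. With $k$ as in Theorem 1, $k^*/k\to1$ as $\delta\to0$.

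(b) Let $q=1/2$, $L=\{J\}$, and let $m\ge3$ be odd. There is a distribution with $W_j\in\{-1,1\}$ under which the weight $\Pr(A\mid X,C)/q$ leaves an imbalance of $(m+1)/(2m)$ on $W_J$, for every $J$. Without weighting, the imbalance is $1/m$.

Forward selection is therefore asymptotically optimal. In contrast, taking $Y(z)=W_J$ in part (b) shows that the true principal score given all covariates can have bias above $1/2$, however large $m$ is.

## 4. Principal Causal Effects Without Principal Ignorability

### 4.1 Several Unmeasured Confounders

Given weights for the two groups that contain stratum $u$, consider the identified quantity

$$\widetilde{ACE}_u=E(w_{1,u}Y\mid Z=1,C_{1,u})-E(w_{0,u}Y\mid Z=0,C_{0,u}).\tag{5}$$

An unmixed group receives weight one. Let $c_u\in\{1,2\}$ be the number of mixed groups containing $u$, and write

$$T_{k,u}=T_k(q_{1,u})+T_k(q_{0,u}).$$

In this section an *estimator* is any function of $L$ and the distribution of $(Z,S,X,Y)$. It may be randomized, and it may use the outcomes in any way.

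**Theorem 2.** Suppose that Assumptions 1–4 hold, and let $K\ge1$.

(a) With weights from the balancing procedure, $|\widetilde{ACE}_u-ACE_u|\le B\,T_{K,u}$ with probability at least $1-\alpha\{c_u(K-1)\}$.

(b) For every estimator there is a population, with the given stratum proportions and $B=1$, under which its absolute error is at least $T_{K,u}$ with probability at least $\alpha(K)/2$.

**Corollary 1.** Fix the stratum proportions, $B\ge1$ and $0<\alpha_0<1/2$. The smallest error that an estimator of $ACE_u$ can guarantee with probability $1-\alpha_0$ under Assumptions 1–4 has exact order

$$\min\{1,(r\ell/m)^{1/2}\}.$$

The guaranteed error vanishes if and only if $r\ell/m\to0$. Taking $r=m$ shows that some restriction on interactions is necessary.

### 4.2 The Exact Minimax Error

Under Assumption 5 we can find the minimax mean error exactly. Put the $m-1$ measured covariates in random order, and draw $t$ uniformly from $\{1,\dots,m\}$. Run the balancing procedure with $K=m$ and no stopping rule, correcting once on each of the first $t-1$ covariates in turn. Return $b_{m,t}(I_{t-1})/q$. The result may be averaged over repeated draws of the order and of $t$.

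**Theorem 3.** Fix $m\ge1$ and the stratum proportions. Over all estimators and all populations satisfying Assumptions 1–3 and 5,

$$\inf\ \sup\ E\,|\text{estimator}-ACE_u|=T_{m,u}.$$

The weights just described, inserted in (5), attain this value. Explicitly,

$$T_{m,ss}=T_m\Big(\frac{p_0}{p_1}\Big),\qquad T_{m,\bar s\bar s}=T_m\Big(\frac{1-p_1}{1-p_0}\Big),\qquad T_{m,s\bar s}=T_m\Big(\frac{p_1-p_0}{p_1}\Big)+T_m\Big(\frac{p_1-p_0}{1-p_0}\Big).$$

With no covariates, $T_1(q)$ is the half-length of the widest possible trimming interval. Covariates reduce it to about $\lambda(q)m^{-1/2}$. Since the optimal weights use no outcomes, the outcome-free design advocated by Ding and Lu (2017) loses nothing here, even in the constant.

For a single value of $J$ the identified set may remain wide. The guarantee averages over $J$, as the guarantees of a randomized experiment average over assignments. In Example 3 the same upper bound holds with the periods in their natural order and $t=J$.

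### 4.3 Comparison with Observational Studies

Now drop randomization and the intermediate variable. Let $P_1$ and $P_0$ be the distributions of $W$ among treated and control units. Let $\mathrm{KL}$ denote Kullback–Leibler divergence, and define

$$\kappa(d)=\tfrac12(1+d)\log(1+d)+\tfrac12(1-d)\log(1-d).$$

**Theorem 4.** Suppose that one uniformly chosen variable $W_J$ is unmeasured, and that $E\{Y(0)\mid Z,W\}$ is a function of $W_J$. Over populations with $\mathrm{KL}(P_1\|P_0)\le c$, where $0<c\le\infty$, the minimax mean absolute error for $E\{Y(1)-Y(0)\mid Z=1\}$ is the root $d\in(0,1]$ of

$$\kappa(d)=\min(c/m,\ \log2).$$

Without a bound on the divergence, the error is one for every $m$, the same as with no covariates. It vanishes only if $c=o(m)$. That is a strong condition in high dimensions, since it requires the average contribution of a covariate to the divergence to vanish (D'Amour et al. 2021).

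In a semi-observational study, the stratum is a fraction $q$ of the very group being weighted. The divergence between their covariate distributions is therefore at most $\log(1/q)$, whatever the value of $m$.

## 5. Estimators in Finite Samples

Suppose that each arm is a random sample of at least $n$ units, and let $\hat E_z$ denote the average over arm $z$. Let $\hat\theta$ be the sample version of (1), and put $\hat p_C=\hat E_z(1_C)$. Let $\hat\pi$ be $\hat\theta(1)$ truncated to $[0,\hat p_C]$, and put $\hat q=\hat\pi/\hat p_C$.

We compute binomial scores $e=b_{K,t}(I_{t-1})$ with $\hat q$ in place of $q$. The sample imbalance and the estimate of $E\{Y(z)\mid A\}$ are

$$\hat\Delta(e,h)=\frac{\hat\theta(h)-\hat E_z(1_Ceh)}{\hat\pi},\qquad \hat\mu_{z,u}=\frac{\hat E_z(1_CeY)}{\hat\pi}.$$

We truncate $\hat\mu_{z,u}$ to $[-1,1]$. If $\hat\pi=0$, we set $e$ and $\hat\mu_{z,u}$ to zero. For an unmixed group we use the sample mean. Finally, $\widehat{ACE}_u=\hat\mu_{1,u}-\hat\mu_{0,u}$.

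**Under Pool Ignorability.** Fix a list of $H$ functions in $\mathcal H_r$ that includes the constant one and does not depend on $L$. Suppose that the functions in Assumption 4 belong to the list. For $0<\gamma<1$, put $\eta=\{2\log(8H/\gamma)/n\}^{1/2}$. Run the balancing procedure for at most $K$ steps on the measured functions in the list, with tolerance $T_K(\hat q)+6\eta/\hat\pi$ for $|\hat\Delta|$. Each correction adds the first failing function, multiplied by the sign of its imbalance. Use the last score computed.

**Under Exchangeable Outcome.** Suppose that $g$ is monotone. Use the procedure of Section 4.2. The correction on $W_j$ is the function with the largest sample imbalance among $\pm\{2\cdot1(W_j>x)-1\}$, $-\infty\le x<\infty$, with a fixed rule for ties. These weights depend on each covariate only through its ranks.

**Theorem 5.** Suppose that Assumptions 1–3 hold.

(a) In the first setting, for each mixed group, with probability at least $1-\alpha(K-1)-\gamma$,

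$$|\hat\mu_{z,u}-E\{Y(z)\mid U=u\}|\le B\,T_K(\hat q)+(10B+1)\,\eta/\hat\pi.$$

The right side is read as infinite when $\hat\pi=0$.

(b) In the second setting, for an absolute constant $c_0$,

$$E\,|\widehat{ACE}_u-ACE_u|\le T_{m,u}+\frac{c_0}{\pi_u\,n^{1/2}}.$$

For fixed stratum proportions and a smaller arm of size $n$, the minimax rate is $m^{-1/2}+n^{-1/2}$.

Part (a) gives confidence intervals that are valid at every sample size. Part (b) gives the parametric rate once $m$ is of order $n$, with no smoothness or sparsity of the principal score.

## 6. Sensitivity Analysis

### 6.1 Sensitivity Analysis for Covariate Sampling

Some variables are harder to measure than others, and these may be the ones that best predict the strata. We need only a bound on the chance of missing any one variable.

**Proposition 2.** In Assumption 3, replace simple random sampling by any mechanism with $\Pr(j\in L)\le\rho$ for all $j$. The mechanism may depend on the distribution of $(U,W)$. Then Theorems 1(a), 2(a) and 5(a) hold with $\alpha(k)$ replaced by $kr\rho$. Covariates that are always measured may enter every checked function without counting toward $r$.

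One can set $\rho=\Gamma\ell/m$ and vary $\Gamma\ge1$. At a fixed confidence level, the bias bound grows roughly as $\Gamma^{1/2}$. The last statement lets the outcome regression depend arbitrarily on core covariates such as age and the baseline outcome. Principal ignorability given those covariates then becomes a special case of Assumption 4.

### 6.2 Sensitivity Analysis for Monotonicity

Without Monotonicity, even the covariate distribution of stratum $ss$ is unidentified. However, this stratum lies in both groups $C_z=\{S(z)=1\}$, so we can balance the two groups against each other.

**Proposition 3.** Suppose that Assumptions 1 and 3 hold and that $\pi_{ss}\ge\underline\pi>0$. Let $\delta=T_K(\underline\pi/p_1)+T_K(\underline\pi/p_0)$. There are nonnegative weights $w_1(X)$ and $w_0(X)$, computed without outcomes, such that with probability at least $1-\alpha(K-1)$,

$$\sup_{h\in\mathcal H_r}|E(w_1h\mid C_1)-E(w_0h\mid C_0)|\le\delta,\qquad |E(w_z\mid C_z)-1|\le\delta\quad(z=0,1).$$

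Suppose also that the regression condition of Assumption 4 holds on $C_1$ and $C_0$, with functions that differ by a constant. On the same event, the error of (5) for $ACE_{ss}$ is at most $(B+|ACE_{ss}|)\,\delta$.

The last case includes the null hypothesis of equal regressions. We may take $\underline\pi=p_1+p_0-1$ when this is positive. Otherwise $\underline\pi$ is a sensitivity parameter, and by (3) it enters the bound only through its logarithm.

## 7. A Numerical Illustration

For a prostate cancer trial with truncation by death, Ding and Lu (2017) report survival proportions of $0.496$ and $0.389$. Treating these as population values gives $q_{1,ss}=0.784$. Formula (2) then gives the minimax mean error for the survivor average causal effect, with the outcome scaled to $[-1,1]$.

| Measured covariates, $m-1$ | 0 | 2 | 4 | 9 | 19 | large |
|---|---|---|---|---|---|---|
| $T_{m,ss}$ | 0.275 | 0.198 | 0.167 | 0.116 | 0.083 | $\approx0.373\,m^{-1/2}$ |

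Nineteen exchangeable covariates remove about 70% of the worst-case error. These values exclude sampling error, and we do not claim that Assumption 5 holds in that trial.

## 8. Discussion

Our results give a precise sense in which an experiment with an intermediate variable is only semi-observational. Under Covariate Sampling, the minimax error due to an unmeasured variable has order $m^{-1/2}$. It is zero for a fully randomized comparison, and of order one in an unrestricted observational study.

The upper bounds use only that $A\subset C$ and that the covariate distribution of $A$ is identified. They therefore apply to any discrete intermediate variable with $S(0)=0$, taking each level of $S(1)$ as a stratum. The mean error is then at most $\{2\log(1/\pi_u)/m\}^{1/2}$, so rare strata need few extra covariates.

Covariate Sampling cannot be verified from the data. It fails when the variable that determines the stratum is one that could never have been measured. Outside designs such as Example 3, it should be treated as a benchmark and accompanied by the analysis of Section 6.1. Two technical gaps remain. The failure probabilities in Theorem 2 match only up to a constant factor, unlike the exact values in Theorems 1, 3 and 4. The sampling-error constants in Theorem 5 are also conservative.

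## References

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. *J. Econometrics*, 113, 231–263.

Altonji, J. G., Elder, T. E., and Taber, C. R. (2005). Selection on observed and unobserved variables: Assessing the effectiveness of Catholic schools. *J. Polit. Econ.*, 113, 151–184.

Angrist, J. D., Imbens, G. W., and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *J. Am. Statist. Assoc.*, 91, 444–455.

Athey, S. and Imbens, G. (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.

Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *Conference on Learning Theory*.

Cesa-Bianchi, N., Freund, Y., Helmbold, D. P., and Warmuth, M. K. (1996). On-line prediction and conversion strategies. *Machine Learning*, 25, 71–110.

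Chen, J. (2023). Synthetic control as online linear regression. *Econometrica*, 91, 465–491.

Chen, X., Harhay, M. O., and Li, F. (2026). Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669.

D'Amour, A., Ding, P., Feller, A., Lei, L., and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. *J. Econometrics*, 221, 644–654.

Diegert, P., Masten, M. A., and Poirier, A. (2026). An axiomatic approach to comparing sensitivity parameters. arXiv:2504.21106.

Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. *J. R. Statist. Soc. B*, 79, 757–777.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics*, 58, 21–29.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 256–285.

Hébert-Johnson, U., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *International Conference on Machine Learning*.

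Helmbold, D. P. and Warmuth, M. K. (1995). On weak learning. *J. Comput. Syst. Sci.*, 50, 551–573.

Jiang, Z. and Ding, P. (2021). Identification of causal effects within principal strata using auxiliary variables. *Statist. Sci.*, 36, 493–508.

Jiang, Z., Yang, S., and Ding, P. (2022). Multiply robust estimation of causal effects under principal ignorability. *J. R. Statist. Soc. B*, 84, 1423–1445.

Jo, B. and Stuart, E. A. (2009). On the use of propensity scores in principal causal effect estimation. *Statist. Med.*, 28, 2857–2875.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Rev. Econ. Stud.*, 76, 1071–1102.

Luo, H. and Schapire, R. E. (2014). A drifting-games analysis for online learning and applications to boosting. *Advances in Neural Information Processing Systems*, 27.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1269–1283.

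Mertens, J.-F. and Zamir, S. (1977). The maximal variation of a bounded martingale. *Israel J. Math.*, 27, 252–276.

Park, S., Lu, W., and Yang, S. (2026). Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585.

Trevisan, L., Tulsiani, M., and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *IEEE Conference on Computational Complexity*.

Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *J. Educ. Behav. Statist.*, 28, 353–368.

---

# Supplementary material

Section A.1 gives three lemmas. Section A.2 proves the balancing results, and Section A.3 the results on causal effects. Section A.4 treats finite samples, and Section A.5 the sensitivity analyses.

## A.1 Basic Lemmas

Let $\psi_{k,q}(x)$ equal one for $x>\tau_k$ and zero for $x<\tau_k$. Choose its value at $\tau_k$ in $[0,1]$ so that $E\psi_{k,q}(R_k)=q$. This is possible because $\Pr(R_k>\tau_k)\le q\le\Pr(R_k\ge\tau_k)$.

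**Lemma A.1.** We have

$$kq\,T_k(q)=E\{\psi_{k,q}(R_k)R_k\}=\min_x\{qx+E(R_k-x)_+\}.\tag{A.1}$$

Furthermore, $T_k(q)$ is nonincreasing in $k$, is positive for $q<1$, and satisfies (3).

*Proof of Lemma A.1.* For every $x$ we have $\psi_{k,q}(R_k)(R_k-x)\le(R_k-x)_+$, with equality at $x=\tau_k$. Taking expectations gives (A.1).

By (A.1), $qT_k(q)=\min_x\{qx+E(R_k/k-x)_+\}$. Since $R_{k+1}/(k+1)=E(R_k/k\mid R_{k+1})$, Jensen's inequality gives monotonicity. Positivity holds because $R_k$ has mean zero and is not constant.

Apply Jensen's inequality under the density $\psi_{k,q}(R_k)/q$. For $\beta>0$,

$$e^{\beta kT_k(q)}\le E(e^{\beta R_k})/q\le e^{k\beta^2/2}/q.$$

Optimizing over $\beta$ gives the bound in (3). By the central limit theorem and uniform integrability, the quantile function of $R_k/k^{1/2}$ converges in $L_1$ to $\Phi^{-1}$. Integrating over $(1-q,1)$ gives the limit. ∎

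**Lemma A.2.** Let $a\in[0,1]$ and $v_1,\dots,v_K\in[-1,1]$. Put $I_t=v_1+\dots+v_t$ and $e_t=b_{K,t}(I_{t-1})$. Then

$$\frac1K\sum_{t=1}^K(a-e_t)v_t\le q\,T_K(q)+(a-q)\frac{\tau_K}{K}.\tag{A.2}$$

*Proof of Lemma A.2.* Define the convex functions $G_j(x)=E(x+R_j-\tau_K)_+$. They satisfy

$$\frac{G_j(x+1)+G_j(x-1)}2=G_{j+1}(x),\qquad \frac{G_{K-t}(x+1)-G_{K-t}(x-1)}2=b_{K,t}(x).$$

The second identity follows by integrating $G_{K-t}'(y)=\Pr(y+R_{K-t}>\tau_K)$ over $[x-1,x+1]$. For $|v|\le1$, convexity gives

$$G_{K-t}(x+v)\le\frac{1+v}2G_{K-t}(x+1)+\frac{1-v}2G_{K-t}(x-1)=G_{K-t+1}(x)+v\,b_{K,t}(x).$$

Take $(x,v)=(I_{t-1},v_t)$ and sum over $t$. The sum telescopes, so

$$a(I_K-\tau_K)\le G_0(I_K)\le G_K(0)+\sum_te_tv_t.$$

Substituting $G_K(0)=KqT_K(q)-q\tau_K$ proves the claim. ∎

Now let $V_1,\dots,V_K$ be any functions of $W$ with values in $[-1,1]$. Apply (A.2) to each unit with $a=1_A$, take expectations given $C$, and divide by $q$. With $w_t=b_{K,t}(V_1+\dots+V_{t-1})/q$, we obtain

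$$\frac1K\sum_{t=1}^K\Delta(w_t,V_t)\le T_K(q).\tag{A.3}$$

For the last lemma, consider any procedure with an ordered list of checks, each attached to a set of at most $r$ indices. At each step it corrects the first failed check, or stops if there is none. Verdicts and corrections depend on the current state but not otherwise on $L$. The *full run* uses all the checks. The *actual run* skips those whose sets meet $L$.

**Lemma A.3.** If the full run stops after at most $k$ corrections, then the two runs coincide with probability at least $1-\alpha(k)$. On that event the output of the actual run passes every check, measured or not.

*Proof of Lemma A.3.* The full run does not depend on $L$, and the checks that it corrects involve at most $rk$ indices. With probability at least $1-\alpha(k)$, the set $L$ avoids these indices. Work on this event, and suppose that the runs are in the same state at some step. If the full run makes a correction, its first failed check is measured, so the actual run makes the same correction. If the full run stops, no check fails, so the actual run also stops. Induction completes the proof. ∎

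## A.2 Proofs of the Balancing Results

*Proof of Theorem 1.* (a) Suppose that either run made $K$ corrections. Every term on the left of (A.3) would then exceed $T_K(q)$, a contradiction. Hence both runs stop after at most $K-1=k$ corrections. Since $T_K(q)\le\delta$, Lemma A.3 gives the result.

(b) The claim is trivial if $k=0$. Otherwise let $k'=\min(k,\lceil m/r\rceil)$. Choose disjoint nonempty blocks $D_1,\dots,D_{k'}$, each of size at most $r$, that cover $\min(rk,m)$ indices. Given $C$, let $W$ be uniform on $\{-1,1\}^m$. The products $\chi_i=\prod_{j\in D_i}W_j$ are then independent fair signs. Set

$$\Pr(A\mid W,C)=\psi_{k',q}(\chi_1+\dots+\chi_{k'}).$$

Then $\Pr(A\mid C)=q$. By symmetry and (A.1), $E(\chi_i\mid A)=T_{k'}(q)>\delta$ for each $i$.

With probability $\alpha(k)$, the set $L$ meets some block $D_i$. In that case $E(\chi_i\mid X,C)=0$, so $\Delta(w,\chi_i)=T_{k'}(q)>\delta$ for every $w(X)$. ∎

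*Proof of Proposition 1.* (a) Let $v_j(q)$ be the supremum of $\sum_{t=1}^jE|e_t-e_{t-1}|$ over martingales in $[0,1]$ with $e_0=q$. Orthogonality of the increments and the Cauchy–Schwarz inequality give $v_j(q)\le\{jq(1-q)\}^{1/2}$. Mertens and Zamir (1977) proved that $v_j(q)/j^{1/2}\to\varphi\{\Phi^{-1}(q)\}$.

Let $k^*$ be the largest $j$ with $jq\delta<v_j(q)$, or zero if there is none. The two facts above give $k^*\le(1-q)/(q\delta^2)$ and $\delta^2k^*\to\lambda(q)^2$. By (3), $k^*/k\to1$.

Work conditionally on $C$. In the full run, let $e_t$ be the principal score after $t$ corrections. The conditioning sets increase, so $(e_t)$ is a martingale starting at $q$. If $D$ is the set corrected at step $t$, then

$$q\delta<E\,|E(1_A-e_{t-1}\mid W_D)|=E\,|E(e_t-e_{t-1}\mid W_D)|\le E|e_t-e_{t-1}|.$$

Thus $j$ corrections imply $jq\delta<v_j(q)$, so there are at most $k^*$. Apply Lemma A.3.

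(b) Given $A$, let $W$ be uniform on the sign vectors with sum $1$. Given $C\setminus A$, let it be uniform on those with sum $-1$. Then $E(W_J\mid A)=1/m$ and $E(W_J\mid C)=0$. The measured covariates sum to $2$, $0$ or $-2$.

- If the sum is $2$, the principal score is one and $W_J=-1$. This has probability $(m-1)/(4m)$ given $C$.
- If the sum is $0$, the score is $1/2$ and $E(W_J\mid X,C)=0$.
- If the sum is $-2$, the score is zero.

The weighted mean of $W_J$ is therefore $-(m-1)/(2m)$. The imbalance is $1/m+(m-1)/(2m)=(m+1)/(2m)$. ∎

## A.3 Proofs of the Results on Causal Effects

Suppose that $E\{Y(z)\mid U,W\}=\mu(W)$ on $C$. Randomization and iterated expectation give, for any weight $w(X)$,

$$E\{Y(z)\mid A\}-E(wY\mid Z=z,C)=\Delta(w,\mu).\tag{A.4}$$

The lower bounds use the following lemma.

**Lemma A.4.** Fix the stratum proportions, a stratum $u$, and disjoint nonempty blocks $D_1,\dots,D_k$ of size at most $r$. There are populations $P_\sigma$, $\sigma\in\{-1,1\}^k$, satisfying Assumptions 1–4 with $B=1$ and having the following property. If $D_i$ is the first block that meets $L$, then $ACE_u=\sigma_iT_{k,u}$, and changing the sign of $\sigma_i$ leaves the observed distribution unchanged. If $\ell=1$ and the blocks are the $m$ singletons, Assumption 5 also holds.

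*Proof of Lemma A.4.* Write $C_z=C_{z,u}$ and $q_z=q_{z,u}$, and note that $C_1\cap C_0=A$. Let $W_j=2W_j^1+W_j^0$ encode a pair of signs $(W_j^1,W_j^0)$, and put $\chi_i^z=\prod_{j\in D_i}W_j^z$. Define distributions $F_z$ and $\bar F_z$ for the vector $W^z$ by their densities with respect to the uniform distribution:

$$\frac{\psi_{k,q_z}(\sum_i\sigma_i\chi_i^z)}{q_z}\qquad\text{and}\qquad\frac{1-\psi_{k,q_z}(\sum_i\sigma_i\chi_i^z)}{1-q_z}.$$

The second is needed only when $q_z<1$. Given $U$, let $W^1$ and $W^0$ be independent, with $W^z\sim\bar F_z$ on $C_z\setminus A$ and $W^z\sim F_z$ elsewhere.

If $L$ meets no block, set both potential outcomes to zero. Otherwise let $D_i$ be the first block that it meets, and set

$$Y(1)=1_{C_1}\chi_i^1,\qquad Y(0)=-1_{C_0}\chi_i^0.$$

On each observed group the outcome is a single function of $W_{D_i}$, so the stated assumptions hold. By symmetry and (A.1), $E(\chi_i^z\mid A)=\sigma_iT_k(q_z)$. Hence $ACE_u=\sigma_iT_{k,u}$.

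Choose $j\in L\cap D_i$. Changing the sign of $\sigma_i$ has the same effect on $F_z$ and $\bar F_z$ as changing the sign of $W_j^z$. It therefore preserves the distribution of $(U,X)$. This settles the units of arm $z$ outside $C_z$, whose outcome is zero.

Given $C_z$, the vector $W^z$ has distribution $q_zF_z+(1-q_z)\bar F_z$, which is uniform. The vector $W^{1-z}$ is independent of it and has distribution $F_{1-z}$, because $C_z$ does not meet $C_{1-z}\setminus A$. In arm $z$, the pair $(X,Y)$ is a function of $W^z$ and the measured coordinates of $W^{1-z}$. Their joint distribution does not depend on $\sigma_i$. ∎

*Proof of Theorem 2.* (a) The full runs for the $c_u$ mixed groups together involve at most $rc_u(K-1)$ indices. If $L$ avoids them, the proof of Lemma A.3 shows that $\Delta(w_{z,u})\le T_K(q_{z,u})$ in each mixed group. Assumption 4 gives $|\Delta(w,\mu)|\le B\Delta(w)$. Now apply (A.4).

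(b) Apply Lemma A.4 to the $k'=\min(K,\lceil m/r\rceil)$ blocks constructed in the proof of Theorem 1(b). Draw $\sigma$ uniformly, independently of $L$. With probability $\alpha(K)$, the set $L$ meets a block. Given such an $L$ and all coordinates of $\sigma$ except $\sigma_i$, the distribution of the estimator is fixed, while $ACE_u$ is equally likely to be $T_{k',u}$ or $-T_{k',u}$. With conditional probability at least $1/2$, the error is therefore at least $T_{k',u}\ge T_{K,u}$. The bound holds on average over $\sigma$, and hence for some $\sigma$. ∎

*Proof of Corollary 1.* By Lemma A.1, $K^{1/2}T_{K,u}$ is bounded away from zero and infinity. For the upper bound, take $K=1+\lfloor\alpha_0m/(2r\ell)\rfloor$ in Theorem 2(a) and use (4). For the lower bound, choose $c$ with $1-e^{-c}>2\alpha_0$ and take $K=\lceil cm/(r\ell)\rceil$ in Theorem 2(b). Then (4) gives $\alpha(K)/2>\alpha_0$. ∎

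*Proof of Theorem 3.* Fix a mixed group and an ordering $j_1,\dots,j_m$ of all the indices. Let $w_t=b_{m,t}(V_1+\dots+V_{t-1})/q$, and let $V_t$ be the function that attains $\Delta_{\{j_t\}}(w_t)$. By (A.3),

$$\frac1m\sum_{t=1}^m\Delta_{\{j_t\}}(w_t)\le T_m(q).\tag{A.5}$$

The weight $w_t$ uses only the first $t-1$ variables. With (A.4), this already proves the claim about Example 3.

In general, insert $J$ at position $t$ in the random ordering of the measured covariates. The result is a uniform permutation, independent of $t$, with $j_t=J$. The returned weight is the corresponding $w_t$. Averaging (A.5) gives $E\Delta_{\{J\}}(w)\le T_m(q)$. Since $\Delta_{\{J\}}$ is convex in $w$, averaging the weights preserves this bound. Apply (A.4) with $\mu=g(W_J)$, where $|g|\le1$, and sum over the two groups. This gives the upper bound $T_{m,u}$.

For the lower bound, use Lemma A.4 with $m$ singleton blocks and uniform $\sigma$. Given $J$ and the other coordinates of $\sigma$, the estimator is independent of $\sigma_J$. For any real $x$, we have $\{|x-T_{m,u}|+|x+T_{m,u}|\}/2\ge T_{m,u}$. The average risk, and therefore the maximum risk, is at least $T_{m,u}$. ∎

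*Proof of Theorem 4.* For the lower bound, let $P_0$ be uniform on $\{-1,1\}^m$. Under $P_1$, let the coordinates be independent with means $d\sigma_j$. The divergence is $m\kappa(d)\le c$. Put $Y(0)=W_J$ and $Y(1)=0$. The target is $-d\sigma_J$, and the observed distribution does not depend on $\sigma_J$. As in the last proof, the minimax error is at least $d$.

For the upper bound, only $E\{Y(0)\mid Z=1\}$ is unknown. If $d=1$, estimate it by zero. Otherwise put $\beta=\operatorname{artanh}d$, so that

$$c=m\kappa(d)=m(\beta d-\log\cosh\beta).$$

Given functions $V_t$ with values in $[-1,1]$, define

$$M_t=\frac{\exp\{\beta(V_1+\dots+V_t)\}}{\cosh^t\beta},\qquad w_t=\frac d\beta M_{t-1}.$$

Convexity gives $e^{\beta v}\le(1+dv)\cosh\beta$ for $|v|\le1$. Hence $M_t\le M_{t-1}+\beta w_tV_t$, and $M_m\le1+\beta\sum_tw_tV_t$.

Write $E_z$ for expectation under $P_z$. The variational inequality $E_1f\le\mathrm{KL}(P_1\|P_0)+\log E_0e^f$, with $f=\log M_m$, and the bound $\log x\le x-1$ give

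$$\beta\sum_tE_1V_t-m\log\cosh\beta\le c+\beta\sum_tE_0(w_tV_t).$$

Therefore $m^{-1}\sum_t\{E_1V_t-E_0(w_tV_t)\}\le d$. This is (A.3) with $d$ in place of $T_m(q)$. The random-order argument in the proof of Theorem 3 now applies unchanged. ∎

## A.4 Proof of the Finite-Sample Results

Let $\theta^*(h)=\hat E_z(1_Ah)$, which is not observed. Because $0\le\theta^*(1)\le\hat p_C$, the value $\hat\pi$ lies between $\hat\theta(1)$ and $\theta^*(1)$. Apply (A.2), with $\hat q$ and $a=1_A$, to the units of arm $z$ in $C$. Since $|\tau_K|\le K$, any corrections $V_t$, even data-dependent ones, satisfy

$$\frac1K\sum_{t=1}^K\{\theta^*(V_t)-\hat E_z(1_Ce_tV_t)\}\le\hat\pi\,T_K(\hat q)+|\theta^*(1)-\hat\pi|.\tag{A.6}$$

This also holds when $\hat\pi=0$, reading the first term on the right as zero.

*Proof of Theorem 5(a).* By Hoeffding's inequality, an average of at least $n$ independent terms, each with range at most two, differs from its mean by more than $\eta$ with probability at most $2e^{-n\eta^2/2}=\gamma/(4H)$. For each listed $h$, the quantities $\hat\theta(h)$ and $\theta^*(h)$ involve at most three such averages. Thus, except with probability $3\gamma/4$,

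$$|\hat\theta(h)-\theta(h)|\le2\eta,\qquad|\theta^*(h)-\theta(h)|\le\eta\qquad\text{for all listed }h.\tag{A.7}$$

On this event, $|\hat\pi-\pi_u|\le2\eta$ and $|\hat\pi-\theta^*(1)|\le3\eta$.

Assume $\hat\pi>0$. Combining (A.6) and (A.7) gives

$$\frac1K\sum_t\hat\Delta(e_t,V_t)\le T_K(\hat q)+6\eta/\hat\pi.$$

The full run therefore stops after at most $K-1$ corrections. Apply Lemma A.3 conditionally on the units' values of $(Z,U,W)$. Except with further probability $\alpha(K-1)$, the actual score $e$ passes all $H$ checks. For every listed $h$ we then have

$$|\hat E_z(1_Ceh)-\hat\pi E(h\mid A)|\le\hat\pi T_K(\hat q)+6\eta+|\hat\theta(h)-\theta(h)|+|\pi_u-\hat\pi|\le\hat\pi T_K(\hat q)+10\eta.$$

By linearity, the same bound multiplied by $B$ holds for the regression function $\mu$.

Finally, condition on $L$ and on all values of $(Z,U,W)$. The score uses no outcomes, so the terms of $\hat E_z\{1_Ce(Y-\mu)\}$ are independent with mean zero and range at most two. Their average exceeds $\eta$ in absolute value with probability at most $\gamma/4$. Add the two errors and divide by $\hat\pi$. Truncation cannot increase the error. ∎

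*Proof of Theorem 5(b).* All $O(\cdot)$ terms below have absolute constants. The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function based on $n$ observations has uniform error above $x$ with probability at most $2e^{-2nx^2}$ (Massart 1990). Apply it to the variable that equals $\arctan W_j$ on a given event and $2$ elsewhere. For each $j$, with the supremum over the threshold functions of $W_j$, it gives

$$E\sup_h|\hat\theta(h)-\theta^*(h)|=O(n^{-1/2}).$$

Also, $E|\hat\pi-\pi_u|$ and $E|\hat\pi-\theta^*(1)|$ are $O(n^{-1/2})$.

Evaluate the minimum in (A.1) for $\hat q$ at the quantile $\tau_m$ belonging to the population value $q$. This yields

$$\hat\pi T_m(\hat q)\le\frac{\hat\pi\tau_m+\hat p_C\,E(R_m-\tau_m)_+}m,\qquad\text{so}\qquad E\{\hat\pi T_m(\hat q)\}\le\pi_uT_m(q)+O(n^{-1/2}).$$

On the sample, a monotone $g$ with values in $[-1,1]$ is a convex combination of threshold functions. Use (A.6) with $K=m$, and apply the random-order argument of Theorem 3 conditionally on the values of $(Z,U,W)$. We obtain

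$$E\,|\hat\theta(g)-\hat E_z(1_Ceg)|\le\pi_uT_m(q)+O(n^{-1/2}).$$

Both $\hat\theta(g)-\theta(g)$ and $\hat E_z\{1_Ce(Y-g)\}$ have mean zero and variance $O(n^{-1})$. Hence

$$E\,|\hat E_z(1_CeY)-\theta(g)|\le\pi_uT_m(q)+O(n^{-1/2}).$$

Write $\bar\mu=E\{Y(z)\mid A\}$, so that $\theta(g)=\pi_u\bar\mu$. Since $\hat\mu_{z,u}$ and $\bar\mu$ lie in $[-1,1]$,

$$\pi_u|\hat\mu_{z,u}-\bar\mu|\le\hat\pi|\hat\mu_{z,u}-\bar\mu|+2|\hat\pi-\pi_u|\le|\hat E_z(1_CeY)-\pi_u\bar\mu|+3|\hat\pi-\pi_u|.$$

For an unmixed group, the same inequality with $e=1$ and $\hat\pi=\hat p_C$ has a right side of mean $O(n^{-1/2})$. Summing over the two groups proves the upper bound.

For the lower bound, use Lemma A.4 with singleton blocks, but keep only the component $W^z$ of one mixed group and set $Y(1-z)=0$. The regression is then monotone. The argument of Theorem 3 gives a risk of at least $T_m(q_{z,u})$, which has order $m^{-1/2}$, at every sample size.

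Next take $W$ constant. Let the outcome in the smaller arm be a sign with unknown mean, independent of $U$, and let the other potential outcome be zero. Estimating $ACE_u$ is then equivalent to estimating a Bernoulli mean from $n$ observations, for which the minimax error has order $n^{-1/2}$. ∎

## A.5 Proofs of the Sensitivity Results

*Proof of Proposition 2.* The upper bounds use the distribution of $L$ only through the probability that it meets the indices used by the full run. After $k$ corrections, at most $rk$ of these indices can be unmeasured, since always-measured covariates never belong to $L$. The union bound gives $kr\rho$. ∎

*Proof of Proposition 3.* Let $A=\{U=ss\}$ and $q_z=\underline\pi/p_z$. Apply (A.2) on $C_z$ with $a=1_A\underline\pi/\pi_{ss}$, for which $E(a\mid C_z)=q_z$. This shows that (A.3) holds on each $C_z$, with $q_z$ in place of $q$.

Run two binomial scores together, one for each group, with weights $w_1$ and $w_0$. A correction is now a pair $(V^1,V^0)$, which is either $(h,-h)$ with $h\in\mathcal H_r$, or $\pm(1,1)$. Its discrepancy is

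$$E(V^1+V^0\mid A)-E(w_1V^1\mid C_1)-E(w_0V^0\mid C_0).$$

The first term is the known constant $0$ or $\pm2$, so the discrepancy is identified for measured $h$. Among functions of $W_D$, it is maximized by the sign of $E(1_{C_0}w_0/p_0-1_{C_1}w_1/p_1\mid W_D)$.

Check the two constant pairs and then the sets $D$ in order, and correct the first discrepancy that exceeds $\delta$. Adding the two versions of (A.3) shows that $K$ corrections are impossible. By Lemma A.3, with probability at least $1-\alpha(K-1)$, every discrepancy is at most $\delta$ when the actual run stops. This proves the first inequality. The pairs $\pm(1,-1)$ and $\pm(1,1)$ show that the difference of the two mean weights is within $\delta$ of zero and their sum is within $\delta$ of two. This proves the second.

Finally, suppose that the regression functions $\mu_1$ and $\mu_0$ differ by a constant. That constant equals $ACE_{ss}$, and the error of (5) is

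$$\{E(w_1\mu_0\mid C_1)-E(w_0\mu_0\mid C_0)\}+ACE_{ss}\{E(w_1\mid C_1)-1\}.$$

Its absolute value is at most $B\delta+|ACE_{ss}|\,\delta$. ∎
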